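\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\res}{\mathrm{res}}

\title{Instance-Optimal Locally-Adaptive Online Regression in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
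\maketitle

\begin{abstract}
Locally adaptive algorithms for online regression have regret bounds that improve when the comparator is smooth on most of the instance space. The best known bounds have optimal worst-case rates, but they can be polynomially loose on a given sequence of instances. We give a parameter-free, polynomial-time algorithm that is nearly optimal on every sequence. Assign to each of $T$ instances its own Lipschitz constant, or more generally its own concave modulus of continuity. Let $V$ be the minimax square-loss regret of a learner who is told all instances and all moduli in advance. Our algorithm is told neither, and in any bounded metric space its expected regret is $O\big(V\ln^{9/2}(T\ln\Delta)\big)$, where $\Delta$ is the spread of the instances and the constant is absolute. Both $\ln T$ and $\ln\ln\Delta$ must appear polynomially in this factor. We also determine $V$ up to logarithmic factors, and we derive explicit bounds that adapt at once to pointwise slopes and to local dimension.
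\end{abstract}

\section{Introduction}
We study online regression with square loss. In round $t$ the learner sees an instance $x_t$ from a metric space $(\sX,\rho)$, predicts $\yhat_t\in[0,1]$, receives a label $y_t\in[0,1]$, and pays $\ell_t(\yhat_t)=\frac12(y_t-\yhat_t)^2$. Nothing is assumed about how the data arise. The regret against $f:\sX\to[0,1]$ is
\[
R_T(f)=\sum_{t=1}^T\Big(\ell_t(\yhat_t)-\ell_t\big(f(x_t)\big)\Big).
\]

A global Lipschitz constant is a crude measure of how hard it is to compete with $f$, because $f$ may be steep only where few instances fall. Kuzborskij and Cesa-Bianchi~\cite{KCB} addressed this in the unit ball of $\R^d$. Their algorithm takes constants $L_1<L_2<\cdots$ as input and grows a hierarchical net with one level for each. Their main theorem says that, if $f$ is admissible for a pruning $E$ of the net, then
\begin{equation}\label{eq:kcb}
R_T(f)=\Ot\Big(\E\big[L_K^{\frac d{d+1}}\big]\,T^{\frac d{d+1}}+\sum_k(L_kT_{E,k})^{\frac d{d+1}}\Big).
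\end{equation}
Here $T_{E,k}$ counts the rounds routed to leaves of level $k$, and $K$ is the level of a uniformly random leaf. Liautaud, Gaillard and Wintenberger~\cite{LGW1,LGW2} later obtained local bounds with the minimax exponents. If $E$ partitions $[0,1]^d$ into dyadic cubes $Q$, where $Q$ has side $h_Q$, receives $T_Q$ instances, and carries a H\"older constant $L_Q$ and exponent $\alpha_Q$ for $f$, their bound has the form
\begin{equation}\label{eq:lgw}
\Ot\Big(|E|+\sum_{Q\in E}L_Q\,h_Q^{\alpha_Q}\,T_Q^{\max\{1/2,\;1-\alpha_Q/d\}}\Big).
\end{equation}
These exponents are optimal for the worst arrangement of the instances. We ask for optimality on the arrangement that actually occurs.

\paragraph{Instance optimality.}
We describe local smoothness by a \emph{profile} $\omega$, which gives every round its own modulus of continuity $\omega_t$. The basic example is $\omega_t(r)=\lambda_tr$, for which the comparators are the functions with
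\begin{equation}\label{eq:slopes}
|f(x_s)-f(x_t)|\le\max\{\lambda_s,\lambda_t\}\,\rho(x_s,x_t)\qquad\text{for all }s,t.
\end{equation}
Let $V$ be the minimax regret of a learner who knows $x_1,\dots,x_T$ and $\omega$ beforehand. No regret bound that depends only on the instances and the profile can be smaller than $V$. Our main result (Theorem~\ref{thm:main}) is a single algorithm such that, for all sequences, all concave profiles and all their comparators,
\begin{equation}\label{eq:main}
\E R_T(f)\le C\ln^{9/2}(T\ln\Delta)\;V .
\end{equation}
Here $1/\Delta$ is essentially the smallest positive distance between instances. The constant $C$ is absolute, and no dimension or doubling condition is imposed on $\sX$. When $\Delta$ is polynomial in $T$, the factor improves to $O(\ln^{5/2}T)$. Apart from its exponent, the factor is necessary (Theorem~\ref{thm:lower}).

\paragraph{Local Lipschitzness.}
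The same algorithm has explicit guarantees. In the unit ball of any norm on $\R^d$, every $f$ satisfying~\eqref{eq:slopes} has
\begin{equation}\label{eq:pnorm}
\E R_T(f)=\Ot\bigg(1+\Big(\sum_{t=1}^T\lambda_t^p\Big)^{\frac d{d+p}}\bigg)\qquad\text{for all }0<p\le\min\Big\{2,\frac d{d-1}\Big\}.
\end{equation}
If $T_{E,k}$ of the slopes equal $L_k$, the choice $p=1$ gives at most the second term of~\eqref{eq:kcb}, and the first term is gone. The largest $p$ replaces $T^{d/(d+1)}$ by the minimax rates, $T^{1/3}$ for $d=1$ and $T^{1-1/d}$ for $d\ge2$. The slopes need not be constant on the cells of any partition. We also show that the algorithm satisfies~\eqref{eq:kcb} when $L_1\ge1$, and~\eqref{eq:lgw} when all $\alpha_Q\le1$.

\paragraph{Local dimension.}
Bound~\eqref{eq:pnorm} can be applied separately to any groups of rounds, chosen in hindsight, each with its own metric dimension. Thus one algorithm exploits both kinds of regularity, for which~\cite{KCB} uses two differently tuned variants. The gain over~\eqref{eq:lgw} can be polynomial. Take $d\ge3$, $L_Q=\alpha_Q=1$, and instances evenly spaced along an edge of the cube. A cell of side $h$ on that edge contributes about $1+h(hT)^{1-1/d}\ge hT^{(d-1)/(2d-1)}$. So~\eqref{eq:lgw} is at least of order $T^{(d-1)/(2d-1)}\ge T^{2/5}$ for every $E$, whereas our regret is $\Ot(T^{1/3})$.

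\paragraph{Intuition about the proof.}
We grow a hierarchical net with random radii and compete with all labelings of its tree, paying a logarithmic price for each edge on which the label changes. Random sparsification shows that this suffices to compete with a combination $\sum_i\theta_i\one_{A_i}$ of cells at a price of about $\sum_i\min\{1,|\theta_i|\sqrt{|A_i|}\}$.

The key step is to turn the same combination into a lower bound on $V$. Draw random labels, and give each cell the sign of its majority label and a height of at most $|\theta_i|$. The resulting function is discontinuous. However, nearby instances are rarely separated by the net, so its \emph{average over the net} obeys the profile after division by a polylogarithmic factor. Every learner therefore suffers nearly the price that we pay.

Expanding $f$ level by level loses a factor equal to the depth of the net, about $\ln\Delta$. To reach $\ln\ln\Delta$, we instead expand $f$ in randomly shifted binary digits and pair the changes of each digit along heavy paths of the tree. All proofs are in the appendices.

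\section{Definitions}
Throughout, $T\ge3$, the metric is scaled so that $\sX$ has diameter at most $2$, and $C,c>0$ are absolute constants that may change between occurrences. The notation $\Ot$ hides powers of the logarithms of $T$ and of the largest slope. As in~\cite{KCB}, the adversary is oblivious. We write $\sigma_T=(x_1,\dots,x_T)$, $[T]=\{1,\dots,T\}$ and $\rho_{st}=\rho(x_s,x_t)$. The diameter of a set of rounds is that of its instances. The \emph{spread} $\Delta$ is the least number $\Delta\ge3$ such that every positive $\rho_{st}$ is at least $1/\Delta$.

\begin{definition}[Profiles]
A profile $\omega$ is a sequence of nondecreasing functions $\omega_1,\dots,\omega_T:[0,\infty)\to[0,\infty)$ with $\omega_t(0)=0$. It is \emph{regular} if each $\omega_t(r)/r$ is nonincreasing on $r>0$. We put $\omega_{st}=\max\{\omega_s(\rho_{st}),\omega_t(\rho_{st})\}$ and
\[
\sF_\omega=\big\{f:\sX\to[0,1]\;:\;|f(x_s)-f(x_t)|\le\omega_{st}\text{ for all }s,t\in[T]\big\}.
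\]
\end{definition}
Concave profiles are regular. For example, one may take $\omega_t(r)=b_t+\lambda_tr^{\alpha_t}$ for $r>0$, with any $b_t,\lambda_t\ge0$ and $\alpha_t\in(0,1]$. Every function $f$ satisfies~\eqref{eq:slopes} when $\lambda_t$ is the largest of the ratios $|f(x_s)-f(x_t)|/\rho_{st}$ with $\rho_{st}>0$.

\begin{definition}[Informed minimax regret]
$V=V(\sigma_T,\omega)$ is the infimum of $\sup_{y_1,\dots,y_T}\sup_{f\in\sF_\omega}\E R_T(f)$ over all randomized online learners that are given $\sigma_T$ and $\omega$ before the first round.
\end{definition}

\paragraph{Resolution.}
The analysis, but not the algorithm, uses an integer depth $D\ge1$. We set
\[
\Lambda=\ln(TD),\qquad \ve_k=4\Lambda\,2^{-k},\qquad
\res_D=\begin{cases}0&\text{if }\ve_D<1/\Delta,\\ \sum_{t=1}^T\omega_t(\ve_D)&\text{otherwise.}\end{cases}
\]
For every $z\ge1$ there is a depth $D=O(\ln(Tz))$ with $\ve_D<1/z$.

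\section{Related work}
Hazan and Megiddo~\cite{HM} used greedy nets to compete with Lipschitz functions, and Kpotufe and Orabona~\cite{KO} adapted such nets to the global dimension of the data. Rakhlin and Sridharan~\cite{RS} found the minimax exponents through offset Rademacher complexity, which is also the starting point of our lower bound on $V$. Explicit chaining algorithms followed~\cite{GG,CGGG}. The closest works to ours are~\cite{KCB,LGW1,LGW2}. The last two also treat general convex losses, and~\cite{LGW2} treats Besov smoothness of order above one; we do not. To our knowledge, no earlier bound is nearly optimal for each instance sequence and each local profile, even in Euclidean space.

Optimality on each sequence was studied by Foster, Rakhlin and Sridharan~\cite{FRS}, who relate it to decoupling inequalities. They consider a fixed, known class and empirical Rademacher complexity, which is the right benchmark for the absolute loss. Here the class is unknown and the benchmark reflects the curvature of the loss. Condition~\eqref{eq:slopes} is, up to a factor of two, the gradient condition of Haj{\l}asz~\cite{Haj}. Averages of pointwise slopes were used for statistical learning in doubling spaces by Ashlagi, Gottlieb and Kontorovich~\cite{AGK}.

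Several of our tools are borrowed. The net is a version of Bartal's random ball carving~\cite{Bar}, whose online use is studied in~\cite{IMSZ,BFU}. The distortion bounds in those two papers grow with $\ln\Delta$, so they do not give~\eqref{eq:main} directly. Random trees are a standard means of approximating transportation distances~\cite{Cha}, and averaging over random partitions is a known way to build Lipschitz functions~\cite{LN}. Prediction with tree experts goes back to~\cite{HS}, and random trees are used for online prediction in~\cite{CGVZ,MGS}. Our weight update is of Prod type~\cite{CMS}. The sparsification step is Maurey's argument, as used in sparse aggregation~\cite{RT}; unbiased rounding plays a similar role in online isotonic regression~\cite{KKM}. Heavy paths come from~\cite{ST}.

\section{Description of the algorithm}
\paragraph{The random net.}
Let $Z_{i,k}$, for $i,k\ge1$, be independent exponential variables of mean one. The \emph{center} of round $t$ at level $k$ is
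\[
\gamma_k(t)=\min\big\{i:\rho_{it}\le2^{-k}Z_{i,k}\big\}.
\]
Since $i=t$ qualifies, the center is known at time $t$ and never changes. A \emph{node} of level $k$ is a maximal set of rounds sharing the centers $\gamma_1,\dots,\gamma_k$, and $u_k(t)$ denotes the one containing $t$. Level $0$ consists of the root, which contains all rounds. Nodes at different levels are regarded as different, and $u_{k-1}(t)$ is the parent of $u_k(t)$. Equal instances share all their nodes.

\paragraph{The prior.}
Given the net, we define a random labeling $\xi$ of its nodes. The label of the root is uniform on $[0,1]$. A node $v$ of level $k\ge1$ whose earliest round is $i$ copies the label of its parent with probability
\[
q_v=\exp\Big(-\frac1{i(i+1)k(k+1)}\Big),
\]
and otherwise redraws it uniformly. All these choices are independent. The pair $(i,k)$ identifies $v$, so $\prod_vq_v\ge1/e$ and there are finitely many redraws almost surely. Hence $\xi_t=\lim_k\xi(u_k(t))$ exists. The law of $(\xi_1,\dots,\xi_t)$ does not depend on later instances. We write $\E_\xi$ for expectation over $\xi$ with the net fixed.

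\begin{algorithm}[h]
\caption{Aggregation over labelings of a random net}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Receive $x_t$ and insert round $t$ into the net
\State Predict $\yhat_t=\E_\xi\big[\xi_t\prod_{s<t}\phi_s(\xi_s)\big]$
\State Receive $y_t$ and store the affine function $\phi_t(z)=1+\frac12(\yhat_t-y_t)(\yhat_t-z)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Implementation.}
The prediction can be computed exactly. Let $K_t$ be the first level at which distinct instances among $x_1,\dots,x_t$ lie in distinct nodes. We have $\P(K_t>k)\le t\exp(-2^{k-1}/\Delta)$ for $k\ge1$, so $\E K_t=O(\ln(t\Delta))$. Put $\psi_s=\phi_s$ for $s<t$ and $\psi_t(z)=z$. Then $\Pi_u(z)=\E_\xi[\prod_{s\in u}\psi_s(\xi_s)\mid\xi(u)=z]$ is a polynomial of degree at most $|u|$. For a node of level $K_t$ with earliest round $i$, and for a node of a smaller level, we have respectively
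\[
\Pi_u=q\prod_{s\in u}\psi_s+(1-q)\int_0^1\prod_{s\in u}\psi_s,
\qquad
\Pi_u=\prod_{v\text{ child of }u}\Big(q_v\Pi_v+(1-q_v)\int_0^1\Pi_v\Big),
\]
where $q=\exp(-1/(i(i+1)(K_t+1)))$. Finally, $\yhat_t=\int_0^1\Pi_{\mathrm{root}}$. Each level takes $O(t^2)$ operations on real numbers, so round $t$ takes $O(t^2\ln(t\Delta))$ operations in expectation. The algorithm accesses $\sX$ only through distances between instances.

\section{Applications}
In this section $R_T(f)$ is the regret of Algorithm~\ref{alg}, except in Theorem~\ref{thm:lower}, and expectations are over the net.

\paragraph{Instance optimality.}
Our main result compares the algorithm with the informed learner.

\begin{theorem}\label{thm:main}
For every data sequence, every regular profile $\omega$, every $f\in\sF_\omega$ and every $D\ge1$,
\[
\E R_T(f)\le C\min\{D,\Lambda^3\}\,\Lambda^{3/2}\;V(\sigma_T,\omega)+\res_D .
\]
In particular, $\E R_T(f)\le C\ln^{9/2}(T\ln\Delta)\,V$, and the factor is $O(\ln^{5/2}T)$ if $\Delta=T^{O(1)}$. If $\omega_t(r)\le Lr$ for all $t$ and $r$, where $L\ge3$, then these two statements also hold with $L$ in place of $\Delta$.
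\end{theorem}

By convexity, the deterministic forecaster that predicts the average of $\yhat_t$ over the net satisfies all our upper bounds on every sequence, and hence against adaptive adversaries. We make no claim about its running time.

The benchmark has a geometric description. Let $\tilde\rho$ be the shortest-path pseudometric on $[T]$ with edge lengths $\omega_{st}$, capped at $1$. Define
\[
\Phi=\sup_{0<\delta\le1}\ \min_{\sP}\ \sum_{B\in\sP}\min\big\{1,\delta\sqrt{|B|}\big\},
\]
where $\sP$ ranges over the partitions of $[T]$ into sets of $\tilde\rho$-diameter at most $\delta$.

\begin{theorem}\label{thm:value}
For every instance sequence and every profile, $c\,\Phi/\ln T\le V\le C\,\Phi\ln^3T$.
\end{theorem}

\paragraph{Local Lipschitzness and local dimension.}
For explicit rates it is convenient to have a bound in the original metric. It does not require regularity.

\begin{theorem}\label{thm:cover}
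Let $\omega$ be any profile. For $k=1,\dots,D$, let $\sP_k$ be any partition of $[T]$ into sets of diameter at most $2^{-k}$, and put $\Omega_k(B)=\big(\sum_{t\in B}\omega_t(\ve_{k-1})^2\big)^{1/2}$. Then every $f\in\sF_\omega$ satisfies
\[
\E R_T(f)\le C\Lambda\Big(1+\sum_{k=1}^D\sum_{B\in\sP_k}\min\{1,\Omega_k(B)\}\Big)+\res_D .
\]
\end{theorem}

\begin{corollary}\label{cor:slopes}
Let $\omega_t(r)=b_t+\lambda_tr$ for $r>0$. Split $[T]$ into groups $I_1,\dots,I_m$. Suppose that for all $r\in(0,1]$ the instances of $I_j$ can be covered by at most $(C_0/r)^{d_j}$ balls of radius $r$, where $C_0\ge1$ and $d_j>0$. Let $p_j\in(0,2]$ satisfy $p_j(d_j-1)\le d_j$. Then every $f\in\sF_\omega$ satisfies
\[
\E R_T(f)\le CC_0\ln^3\big(T+\max_t\lambda_t\big)\bigg(1+\sum_{t=1}^Tb_t+\sum_{j=1}^m\Big(\sum_{t\in I_j}\lambda_t^{p_j}\Big)^{\frac{d_j}{d_j+p_j}}\bigg).
\]
\end{corollary}
The unit ball of a norm on $\R^d$ has $C_0=3$. This gives~\eqref{eq:pnorm} with a constant that does not depend on $d$.

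The earlier bounds have slightly different hypotheses, so we check that they hold too. Put $r_{k,n}=(L_kn)^{-1/(d+1)}$. In~\cite{KCB}, a round $t$ routed to a leaf with level $k$ and center $z$ has $\|x_t-z\|\le r_{k,t}$. A function $f$ is \emph{admissible} for the pruning if, for each leaf and each $n\le T$, we have $|f(x)-f(z)|\le L_kr_{k,n}$ whenever $\|x-z\|\le r_{k,n}$. This does not bound the slope of $f$ at scales below $r_{k,T}$.

\begin{corollary}\label{cor:old}
(a) In the setting of~\cite{KCB} with $L_1\ge1$, every $f$ admissible for a pruning $E$ satisfies $\E R_T(f)=\Ot\big(\sum_k(L_kT_{E,k})^{d/(d+1)}\big)$.

(b) Let $E$ partition $([0,1]^d,\|\cdot\|_\infty)$ into dyadic cubes with sides $h_Q\ge1/T$. Suppose that $f$ is H\"older on the closure of each $Q$, with constant $L_Q$ and exponent $\alpha_Q\in[\alpha,1]$. Then $\E R_T(f)$ is bounded by~\eqref{eq:lgw}, where the hidden factors depend on $d$ and $\alpha>0$.
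\end{corollary}

\paragraph{Limits of adaptivity.}
The last result shows that neither $\ln T$, nor $\ln\ln\Delta$, nor regularity can be removed from~\eqref{eq:main}. Call a profile \emph{linear} if $\omega_t(r)=\lambda_tr$.

\begin{theorem}\label{thm:lower}
Let $\sX=[0,2]$ and let $T$ be large enough. Suppose that a randomized learner, which may know $T$, guarantees $\E R_T(f)\le\Gamma\,V(\sigma_T,\omega)$ for all labels, all $f\in\sF_\omega$, and all pairs $(\sigma_T,\omega)$ in one of the following classes.
\begin{enumerate}
\item[(a)] If the class consists of the linear profiles with $\Delta\le T$, then $\Gamma\ge c\ln T/\ln\ln T$.
\item[(b)] If it consists of the linear profiles with $\ln\ln\Delta\le T$, then $\Gamma\ge c\,T/\ln T$.
\item[(c)] If it consists of all profiles with $\Delta\le2^T$, then $\Gamma\ge c\,T/\ln T$.
\end{enumerate}
\end{theorem}

\section{Future work}
The best exponent of the logarithm in~\eqref{eq:main} lies between $1$ and $9/2$, and between $1$ and $5/2$ for polynomial spread. We have not determined it. Our algorithm takes roughly quadratic time per round, which is slower than the algorithms of~\cite{KCB,LGW1}, and a version with polylogarithmic update time in low dimension would be useful. It also remains to find analogues of Theorem~\ref{thm:main} for smoothness of higher order and for the local loss profiles of~\cite{KCB}.

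\appendix
\section{Learning with labelings of a tree}
In this appendix the net of all $T$ rounds is fixed. A \emph{labeling} $\mu$ assigns real numbers to the nodes of levels $0,\dots,D$. A \emph{jump} is a node whose label differs from that of its parent.

\begin{lemma}\label{lem:jumps}
The predictions of Algorithm~\ref{alg} lie in $[0,1]$, and every labeling $\mu$ with $N$ jumps satisfies
\[
\sum_{t=1}^T\Big(\ell_t(\yhat_t)-\ell_t\big(\mu(u_D(t))\big)\Big)\le10\Lambda(N+1).
\]
\end{lemma}
\begin{proof}
Let $W_t=\prod_{s\le t}\phi_s(\xi_s)$, with $W_0=1$. Suppose that $W_{t-1}>0$ and $\E_\xi W_{t-1}=1$. Then $\yhat_t=\E_\xi[W_{t-1}\xi_t]\in[0,1]$, so $\phi_t\ge\frac12$ on $[0,1]$, and
\[
\E_\xi W_t=1+\tfrac12(\yhat_t-y_t)\big(\yhat_t-\E_\xi[W_{t-1}\xi_t]\big)=1 .
\]
By induction, $W_T>0$ and $\E_\xi W_T=1$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-\frac12$ and $|\yhat_t-y_t|\le1$, every $z\in[0,1]$ satisfies
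\[
2\ln\phi_t(z)\ge(\yhat_t-y_t)(\yhat_t-z)-\tfrac12(\yhat_t-z)^2=\ell_t(\yhat_t)-\ell_t(z).
\]

Clipping $\mu$ to $[0,1]$ increases neither its loss nor its number of jumps, so assume that its values lie in $[0,1]$. Consider the event that $\xi$ redraws exactly at the jumps of $\mu$, and that its labels at the root and at the jumps are within $1/T$ of those of $\mu$. At levels up to $D$ we have $1-q_v\ge1/(8T^2D^2)$. The event therefore has probability at least $\pi=e^{-1}(8T^2D^2)^{-N}T^{-N-1}$.

Let $R$ be the sum in the statement. On this event $|\xi_t-\mu(u_D(t))|\le1/T$ for all $t$. The losses are $1$-Lipschitz on $[0,1]$, so $2\ln W_T\ge R-1$ there. Hence $1\ge\pi e^{(R-1)/2}$, and
\[
R\le3+2N\ln(8T^2D^2)+2(N+1)\ln T\le2(N+1)\ln(8T^3D^2)\le10\Lambda(N+1).\qedhere
\]
\end{proof}

A \emph{weighted family} $\sA$ is a finite list of pairs $(A_i,\theta_i)$ with $\emptyset\ne A_i\subseteq[T]$ and $\theta_i\in\R$. For $\kappa>0$, let
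\[
\cost_\kappa(\sA)=\sum_i\min\big\{\kappa,\;|\theta_i|\sqrt{\kappa|A_i|}\big\}.
\]
A \emph{ring} is a node $u$, or a nonempty difference $u\setminus v$ where $v$ is a descendant of $u$, with both levels at most $D$. The indicator of a ring equals $\mu(u_D(\cdot))$ for a labeling $\mu$ with at most two jumps.

\begin{lemma}\label{lem:rings}
Let $\sA$ be a weighted family of rings, let $\theta_0\in\R$, and let $g=\theta_0+\sum_i\theta_i\one_{A_i}$. Then
\[
\sum_{t=1}^T\big(\ell_t(\yhat_t)-\ell_t(g(t))\big)\le10\Lambda+21\,\cost_\Lambda(\sA).
\]
\end{lemma}
\begin{proof}
Discard the terms with $\theta_i=0$. Let $p_i=\min\{1,|\theta_i|\sqrt{|A_i|/\Lambda}\}$, so that $\cost_\Lambda(\sA)=\Lambda\sum_ip_i$. Take independent Bernoulli variables $X_i$ with means $p_i$, and put $g'=\theta_0+\sum_i(X_i/p_i)\theta_i\one_{A_i}$. This function has mean $g$ and comes from a labeling with at most $2\sum_iX_i$ jumps. By independence,
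\[
\E\sum_t\ell_t(g'(t))-\sum_t\ell_t(g(t))=\frac12\sum_i\theta_i^2|A_i|\Big(\frac1{p_i}-1\Big)\le\frac\Lambda2\sum_ip_i ,
\]
because a term with $p_i=1$ vanishes and the others have $\theta_i^2|A_i|=\Lambda p_i^2$. Apply Lemma~\ref{lem:jumps} to $g'$ and take the expectation over the $X_i$.
\end{proof}

\section{Proofs for nonparametric prediction}
We first record the properties of the random net. Let $G_0$ be the event that $Z_{i,k}\le2\Lambda$ for all $i\le T$ and $k\le D$. Let $\nu_k(B)$ be the number of nodes of level $k$ that meet $B$.

\begin{lemma}\label{lem:net}
We have $\P(G_0)\ge1-1/T$. On $G_0$, every node of level $k\le D$ has diameter at most $\ve_k$. Every fixed nonempty $B\subseteq[T]$ of diameter at most $\delta$ satisfies
\[
\P\big(\nu_k(B)>1\big)\le2^{k+1}\delta=\frac{8\Lambda\delta}{\ve_k},\qquad \E\,\nu_k(B)\le\exp(2^{k+1}\delta).
\]
\end{lemma}
\begin{proof}
The first claim is a union bound. On $G_0$, the instances of a node of level $k\ge1$ are within $2\Lambda2^{-k}$ of their common center. The root has diameter at most $2\le\ve_0$.

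Fix a level $j$, and let $N_j$ be the number of values of $\gamma_j$ on $B$. Put $a_i=\min_{t\in B}\rho_{it}$. Call $i\in[T]$ a \emph{hit} if $2^{-j}Z_{i,j}\ge a_i$, and a \emph{full hit} if $2^{-j}Z_{i,j}\ge a_i+\delta$. The ball of a full hit contains all of $B$. So every value of $\gamma_j$ on $B$ is a hit that is not preceded by a full hit. Given the set of hits, memorylessness shows that they are full independently with probability $\exp(-2^j\delta)$. Thus $N_j$ is dominated by a geometric variable with this success probability, and
\begin{equation}\label{eq:onelevel}
\P(N_j>1)\le2^j\delta,\qquad\E N_j\le\exp(2^j\delta).
\end{equation}
The result follows because $\nu_k(B)\le N_1\cdots N_k$ and the levels are independent.
\end{proof}

The next lemma is the link between the cost paid by the algorithm and the minimax regret.

\begin{lemma}\label{lem:witness}
For every profile, $V\ge1/8$. Moreover, let $M\ge1$ and $\beta>0$, and let $\sA$ be a random weighted family in which every round belongs to at most $M$ sets. Suppose that
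\begin{equation}\label{eq:sep}
\E\sum_i|\theta_i|\,\big|\one_{A_i}(s)-\one_{A_i}(t)\big|\le\beta\,\omega_{st}\qquad\text{for all }s,t\in[T].
\end{equation}
Then $\E\,\cost_\kappa(\sA)\le8\max\{4\kappa M,\sqrt\kappa\,\beta\}\,V$ for every $\kappa>0$.
\end{lemma}
\begin{proof}
Let $\zeta_1,\dots,\zeta_T$ be independent uniform signs, independent of $\sA$. Give the informed learner the labels $(1+\zeta_t)/2$. Its expected loss is at least $T/8$. A comparator with values $\frac12+h(t)$ has loss $T/8-\frac12\langle\zeta,h\rangle+\frac12\|h\|_2^2$. Therefore
\begin{equation}\label{eq:offset}
V\ge\tfrac12\,\E\big[\langle\zeta,h\rangle-\|h\|_2^2\big]
\end{equation}
whenever $h$ depends on $\zeta$ and $\frac12+h$ always lists the values of a member of $\sF_\omega$. The constant $h=\frac1{2T}\sum_t\zeta_t$ gives $V\ge1/8$.

For the second claim, define
\[
a_i=\min\Big\{\frac{|\theta_i|}\beta,\frac1{4M\sqrt{|A_i|}}\Big\},\qquad
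\tilde h=\sum_ia_i\,\mathrm{sign}\Big(\sum_{t\in A_i}\zeta_t\Big)\one_{A_i},\qquad h=\E[\tilde h\mid\zeta].
\]
Then $|h|\le1/4$, and~\eqref{eq:sep} gives $|h(s)-h(t)|\le\omega_{st}$ for every $\zeta$. In particular, $h$ agrees on equal instances. So $h$ may be used in~\eqref{eq:offset}.

Let $Y=\sum_ia_i\sqrt{|A_i|}$. Khintchine's inequality $\E|\sum_{t\in A}\zeta_t|\ge\frac12\sqrt{|A|}$ gives $\E\langle\zeta,h\rangle=\E\langle\zeta,\tilde h\rangle\ge\frac12\E Y$. By Jensen's inequality, and by Cauchy--Schwarz at each round,
\[
\E\|h\|_2^2\le\E\|\tilde h\|_2^2\le M\,\E\sum_ia_i^2|A_i|\le\tfrac14\E Y.
\]
Hence $V\ge\E Y/8$. Comparing term by term, $\cost_\kappa(\sA)\le\max\{4\kappa M,\sqrt\kappa\,\beta\}\,Y$.
\end{proof}

Now fix a profile and $f\in\sF_\omega$. For each node $u$ of level $k\le D$, let $t(u)$ be the first round in $u$ that minimizes $\omega_t(\ve_k)$, and set $\mu(u)=f(x_{t(u)})$. We say that a weighted family of rings \emph{represents} $f$ if, for some constant $\theta_0$, the function $\theta_0+\sum_i\theta_i\one_{A_i}$ is within $1/T$ of $\mu(u_D(\cdot))$ at every round.

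\begin{lemma}\label{lem:master}
On $G_0$ we have
\begin{equation}\label{eq:rep}
|f(x_t)-\mu(u_k(t))|\le\omega_t(\ve_k)\qquad\text{for all }t\in[T]\text{ and }0\le k\le D,
\end{equation}
and every family $\sA$ that represents $f$ satisfies $R_T(f)\le12\Lambda+21\,\cost_\Lambda(\sA)+\res_D$.
\end{lemma}
\begin{proof}
The node $u=u_k(t)$ has diameter at most $\ve_k$. Hence $|f(x_t)-\mu(u)|\le\max\{\omega_t(\ve_k),\omega_{t(u)}(\ve_k)\}=\omega_t(\ve_k)$. If $\ve_D<1/\Delta$, the instances in each node of level $D$ coincide. In either case of the definition of $\res_D$, we get $\sum_t|f(x_t)-\mu(u_D(t))|\le\res_D$. Now apply Lemma~\ref{lem:rings}. Passing from $g$ to $\mu(u_D(\cdot))$ costs at most $2\le2\Lambda$, because the losses are $2$-Lipschitz on $[-1,2]$. Passing from there to $f$ costs at most $\res_D$.
\end{proof}

One family that represents $f$ is the \emph{level family}. It consists of all nodes $v$ of levels $1,\dots,D$, with weights $\theta_v=\mu(v)-\mu(\text{parent of }v)$. By~\eqref{eq:rep}, on $G_0$ a node $v$ of level $k$ satisfies
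\begin{equation}\label{eq:theta}
|\theta_v|\le\omega_t(\ve_k)+\omega_t(\ve_{k-1})\qquad\text{for every }t\in v.
\end{equation}
Since $R_T(f)\le T/2$ always holds, an event of probability $O(1/T)$ contributes only $O(1)$ to the expected regret.

\subsection{Proof of Theorem~\ref{thm:main}}
We apply Lemma~\ref{lem:witness} with $\kappa=\Lambda$ to two families, one for each term of the minimum.

\paragraph{Expansion by levels.}
Let $\sA$ be the level family on $G_0$, and let it be empty otherwise. We may take $M=D$. By regularity and~\eqref{eq:theta}, $|\theta_v|\le3\omega_t(\ve_k)$ for $t\in v$. Fix $s$ and $t$. By Lemma~\ref{lem:net}, level $k$ contributes at most
\[
3\big(\omega_s(\ve_k)+\omega_t(\ve_k)\big)\min\{1,8\Lambda\rho_{st}/\ve_k\}\le48\Lambda\,\omega_{st}
\]
to the left side of~\eqref{eq:sep}. The inequality uses monotonicity when $\ve_k\le\rho_{st}$, and regularity when $\ve_k>\rho_{st}>0$. So we may take $\beta=48\Lambda D$, and
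\begin{equation}\label{eq:first}
\E\,\cost_\Lambda(\sA)\le CD\Lambda^{3/2}V.
\end{equation}

\paragraph{Expansion by digits.}
Let $J=\lceil\log_2T\rceil$, and let $U$ be uniform on $[0,1)$ and independent of the net. For $j=0,\dots,J$, define the binary labeling
\[
\chi_j(u)=\big\lfloor2^j(\mu(u)+U)\big\rfloor\bmod2 .
\]
As $\mu(u)+U\in[0,2)$, the number $-U+\sum_{j=0}^J2^{-j}\chi_j(u)$ is within $1/T$ of $\mu(u)$.

In the tree cut at level $D$, call the edge from $u$ to a child $v$ \emph{heavy} if $|v|>|u|/2$. Each node has at most one heavy edge below it. So the heavy edges split the nodes into downward paths, some of which are single nodes. Any other edge at least halves the number of rounds. Hence a path from the root to a leaf meets at most $H=1+\log_2T$ heavy paths.

Fix $j$ and a heavy path, and list the jumps of $\chi_j$ on this path from top to bottom as $v_1,v_2,\dots$. The increments $\chi_j(v_n)-\chi_j(\text{parent of }v_n)$ alternate between $1$ and $-1$. Pair $v_1$ with $v_2$, then $v_3$ with $v_4$, and so on. The contribution of these jumps to $\chi_j(u_D(\cdot))$ becomes a signed sum of the indicators of
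\[
v_1\setminus v_2,\quad v_3\setminus v_4,\quad\dots,
\]
where an unpaired last node is kept whole and empty differences are dropped. These rings are disjoint. Give them the corresponding weights $\pm2^{-j}$, and collect them over all $j$ and all heavy paths. The resulting \emph{digit family} represents $f$ and has two properties.
\begin{enumerate}
\item[(i)] For each $j$, every round lies in at most $H$ rings of digit $j$.
\item[(ii)] If $\chi_j$ is constant on the tree path from $u_D(s)$ to $u_D(t)$, then no ring of digit $j$ contains exactly one of $s$ and $t$.
\end{enumerate}
To see (ii), note that a node containing exactly one of $s$ and $t$ lies on that path together with its parent. It is therefore not a jump of $\chi_j$.

\paragraph{Bounding the separation.}
If $u_D(s)=u_D(t)$, no ring separates $s$ from $t$, and we put $S_{st}=0$. Otherwise $\rho_{st}>0$, and we put $S_{st}=\ve_k/\rho_{st}$, where $k$ is the level of the deepest node containing both rounds.

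Let $z>0$, and let $n\ge0$ be the largest integer with $\ve_n>z\rho_{st}$; if there is none, $S_{st}>z$ is impossible. The event $S_{st}>z$ implies $u_{n+1}(s)\ne u_{n+1}(t)$. By Lemma~\ref{lem:net},
\[
\P(S_{st}>z)\le8\Lambda\rho_{st}/\ve_{n+1}\le16\Lambda/z .
\]
Let $G$ be the event that $G_0$ holds and $S_{st}\le\Lambda T^3$ for all pairs. Then $\P(G)\ge1-9/T$, and
\begin{equation}\label{eq:stretch}
\E[S_{st}\one_G]\le1+\int_1^{\Lambda T^3}\frac{16\Lambda}z\,dz\le C\Lambda^2 .
\end{equation}

Fix a net in $G$ and a pair with $S_{st}>0$, and let $k$ be as above. Then $S_{st}\ge1$, since $\rho_{st}\le\ve_k$. By~\eqref{eq:rep}, the labels $\mu(u_k(s)),\dots,\mu(u_D(s))$ are within $\omega_s(\ve_k)$ of $f(x_s)$. The same holds for $t$, and $u_k(s)=u_k(t)$. So the labels on the tree path lie in an interval of length at most
\[
2\omega_s(\ve_k)+2\omega_t(\ve_k)\le4S_{st}\,\omega_{st},
\]
where we used regularity. The digit $\chi_j$ can vary on the path only if this interval, shifted by $U$, contains a multiple of $2^{-j}$. That has probability at most $2^{j+2}S_{st}\omega_{st}$. When it happens, at most $2H$ rings of weight $\pm2^{-j}$ separate $s$ from $t$, by (i). When it does not, none do, by (ii). Therefore
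\[
\E_U\sum_i|\theta_i|\,\big|\one_{A_i}(s)-\one_{A_i}(t)\big|\le8H(J+1)\,S_{st}\,\omega_{st}.
\]
Let $\sA'$ be the digit family on $G$, and let it be empty otherwise. By~\eqref{eq:stretch}, it satisfies the hypotheses of Lemma~\ref{lem:witness} with $M=H(J+1)\le C\Lambda^2$ and $\beta=C\Lambda^4$. Hence
\begin{equation}\label{eq:second}
\E\,\cost_\Lambda(\sA')\le C\Lambda^{9/2}V.
\end{equation}

\paragraph{Conclusion.}
Combine Lemma~\ref{lem:master} with the better of~\eqref{eq:first} and~\eqref{eq:second}. The term $12\Lambda$ and the contribution of the excluded event are absorbed because $V\ge1/8$. This proves the general bound. For the special cases, choose $D=O(\ln(T\Delta))$ with $\ve_D<1/\Delta$, so that $\res_D=0$. If $\omega_t(r)\le Lr$, choose $D=O(\ln(TL))$ with $\ve_D<1/(TL)$, so that $\res_D\le1\le8V$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}
Let $\sA$ be the level family. On $G_0$, inequality~\eqref{eq:theta} shows that a node $v$ of level $k$ satisfies
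\[
|\theta_v|\sqrt{|v|}\le2\,\Omega_k(v)\le2\sum_{B\in\sP_k:\,B\cap v\ne\emptyset}\Omega_k(B).
\]
Since $\Lambda\ge1$ and $z\mapsto\min\{1,z\}$ is subadditive, on $G_0$ we have
\[
\cost_\Lambda(\sA)\le2\Lambda\sum_{k=1}^D\sum_{B\in\sP_k}\nu_k(B)\min\{1,\Omega_k(B)\}.
\]
Lemma~\ref{lem:net} gives $\E\,\nu_k(B)\le e^2$, and Lemma~\ref{lem:master} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:value}}
\paragraph{Upper bound.}
The informed learner can compute $\tilde\rho$. It runs Algorithm~\ref{alg} in $([T],\tilde\rho)$, with points at distance zero identified. Every member of $\sF_\omega$ is $1$-Lipschitz in this space. Apply Theorem~\ref{thm:cover} there with all moduli equal to $r\mapsto r$, with $D=O(\ln T)$ such that $\ve_D<1/T$, and with $\sP_k$ optimal in the definition of $\Phi$ for $\delta=2^{-k}$. Then $\Omega_k(B)=8\Lambda2^{-k}\sqrt{|B|}$, so $V\le C\Lambda(1+8\Lambda D\Phi)+1$. Taking $\delta=1$ shows that $\Phi\ge1$, and the bound follows.

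\paragraph{Lower bound.}
Fix $\delta\in(0,1]$. Partition $[T]$ by a single level of centers for $\tilde\rho$, using radii $Z_{i,1}\,\delta/(4\ln T)$. With probability at least $1-1/T\ge2/3$, all $Z_{i,1}$ are at most $2\ln T$, and then all cells have diameter at most $\delta$. In that case let $\sA$ consist of the cells, each with weight $\delta$. Otherwise let $\sA$ be empty.

The argument for~\eqref{eq:onelevel} shows that $s$ and $t$ are separated with probability at most $4\tilde\rho(s,t)\ln T/\delta$, and $\tilde\rho(s,t)\le\omega_{st}$. So Lemma~\ref{lem:witness} applies with $M=\kappa=1$ and $\beta=8\ln T$. It gives
\[
\frac23\min_\sP\sum_{B\in\sP}\min\big\{1,\delta\sqrt{|B|}\big\}\le\E\,\cost_1(\sA)\le64\,V\ln T.
\]
Take the supremum over $\delta$. \qed

\section{Additional proofs}
\paragraph{Proof of Corollary~\ref{cor:slopes}.}
Choose $D=O(\ln(T+\max_t\lambda_t))$ with $\ve_D\sum_t\lambda_t\le1$, so that $\res_D\le1+\sum_tb_t$. Form $\sP_k$ by splitting each $I_j$ into at most $(C_02^{k+1})^{d_j}$ sets of diameter at most $2^{-k}$.

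Fix $k$ and a group $I$, and drop the index $j$. Let $\eta=pd/(d+p)$. The assumption on $p$ gives $\eta\le1$, and we have $1-\eta/p=\eta/d$. Since $\min\{1,z\}\le z^\eta$ and $p\le2$,
\[
\min\{1,\Omega_k(B)\}\le\sum_{t\in B}b_t+\ve_{k-1}^\eta\Big(\sum_{t\in B}\lambda_t^p\Big)^{\eta/p}.
\]
By H\"older's inequality, the sum of the last term over the cells $B\subseteq I$ is at most
\[
\big(\ve_{k-1}C_02^{k+1}\big)^\eta\Big(\sum_{t\in I}\lambda_t^p\Big)^{\eta/p}\le16C_0\Lambda\Big(\sum_{t\in I}\lambda_t^p\Big)^{\frac d{d+p}}.
\]
Sum over groups and levels, and apply Theorem~\ref{thm:cover}. \qed

\paragraph{Proof of Corollary~\ref{cor:old}.}
(a) Consider a leaf with level $k$ and center $z$. Consecutive radii $r_{k,n}$ differ by a factor of at most $2$, and $L_kr_{k,1}\ge1$. Admissibility therefore gives
\[
|f(x)-f(z)|\le2L_k\max\{\|x-z\|,r_{k,T}\}\qquad\text{for all }x\in\sX.
\]
If round $t$ is routed to this leaf, the triangle inequality through $z$ yields $|f(x_s)-f(x_t)|\le3L_kr_{k,t}+2L_k\|x_s-x_t\|$ for all $s$. Apply Corollary~\ref{cor:slopes} with one group, $p=1$, $b_t=3L_kr_{k,t}$ and $\lambda_t=2L_k$. The slope term is at most $2\sum_k(L_kT_{E,k})^{d/(d+1)}$ by subadditivity. The radii decrease in $t$, so
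\[
\sum_tb_t\le3\sum_kL_k^{\frac d{d+1}}\sum_{n=1}^{T_{E,k}}n^{-\frac1{d+1}}\le6\sum_k(L_kT_{E,k})^{\frac d{d+1}}.
\]

(b) For $x_t\in Q$, let $\omega_t(r)=2L_Qr^{\alpha_Q}+\one\{r\ge h_Q\}$. We first check that $f\in\sF_\omega$. Let $x_s\in Q$ and $x_t\in Q'$. If $\rho_{st}\ge\min\{h_Q,h_{Q'}\}$, then $\omega_{st}\ge1$. Otherwise the closures of the cubes meet, because their corners have coordinates that are multiples of the smaller side. They then share a point $z$ each of whose coordinates lies between those of $x_s$ and $x_t$. Passing through $z$ gives $|f(x_s)-f(x_t)|\le\omega_{st}$.

Let $\sP_k$ be induced by intersecting the cubes of $E$ with the dyadic grid of side $2^{-k}$. Consider the contribution of $Q$ at level $k$ to the double sum in Theorem~\ref{thm:cover}. If $\ve_{k-1}\ge h_Q$, then $Q$ has at most $(8\Lambda)^d$ cells, each contributing at most $1$. Otherwise $Q$ has $N=(2^kh_Q)^d$ cells, of which at most $\min\{N,T_Q\}$ are occupied. By Cauchy--Schwarz, they contribute at most
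\[
16\Lambda L_Qh_Q^{\alpha_Q}N^{-\alpha_Q/d}\sqrt{T_Q\min\{N,T_Q\}}\le16\Lambda L_Qh_Q^{\alpha_Q}T_Q^{\max\{1/2,\,1-\alpha_Q/d\}}.
\]
Finally, choose $D=O(\alpha^{-1}\ln T)$ with $\ve_D<T^{-1-1/\alpha}$. Then $\res_D\le2\sum_QL_Qh_Q^{\alpha_Q}T_Q/T$, which is absorbed in~\eqref{eq:lgw}. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We use two facts. A label that is a fair bit given the past and the current instance costs any learner at least $1/8$ in expectation. Also, Follow the Leader has regret $O(\ln(en))$ against constants over $n$ rounds of square loss~\cite[Section~3.2]{CBL}. In each part we draw the data and the profile at random before play starts, and we average the assumed guarantee over this draw.

(a) Let $m=\lfloor\frac12\log_2T\rfloor$ and $n=\lfloor T/m\rfloor$. Present each of the points $1/T,\dots,n/T$ exactly $m$ times, and present $0$ in the remaining rounds. Let the labels be independent fair bits. Call one of the $n$ points \emph{pure} if its $m$ labels agree. The number $N$ of pure points has $\E N=n2^{1-m}\ge\ln T$ for large $T$.

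Set $\lambda_t=T$ at pure points and $\lambda_t=0$ elsewhere. The members of $\sF_\omega$ are arbitrary at pure points and take one common value at all other instances. Running a separate copy of Follow the Leader on each of these $N+1$ groups gives $V\le C(N\ln m+\ln T)$. The comparator that fits the pure points and equals $\frac12$ elsewhere has loss $(T-mN)/8$. Hence $m\,\E N/8\le C\Gamma(\E N\ln m+\ln T)$, and so $\Gamma\ge c\,m/\ln m$.

(b) Draw $\tau$ uniformly from $\{0,\dots,2^T-1\}$. Let $j_1,\dots,j_T\in\{1,\dots,2^T-1\}$ be the queries of a binary search for $\tau$, with answers $y_t=\one\{j_t>\tau\}$. Put $x_t=T^{-j_t}$. Then $\Delta\le T^{2^T}$, so $\ln\ln\Delta\le T$ for large $T$. Each label is conditionally a fair bit, and $f(x)=\one\{x<T^{-\tau}\}$ has zero loss. The expected regret is therefore at least $T/8$.

Set $\lambda_t=2T^\tau y_t$. Instances with different labels are at least $T^{-\tau}/2$ apart, so $f\in\sF_\omega$. Every member of $\sF_\omega$ is constant on the rounds with $\lambda_t=0$. It varies by at most $2/T$ on the other rounds, whose instances lie in $[0,T^{-\tau-1}]$. Two copies of Follow the Leader give $V\le C\ln T$.

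(c) Let $n=\lfloor T/2\rfloor-1$, and draw $\tau$ uniformly from the odd multiples of $2^{-n-1}$ in $[0,1]$. The first $n$ instances are the bisection queries for $\tau$. They are followed by the points $\tau+2^{-j}$ for $j=1,\dots,n+1$, the last of which is repeated until round $T$. The labels are given by $f(x)=\one\{x>\tau\}$. Then $\Delta\le2^{n+1}$, and the expected regret is at least $n/8$.

Let $\omega_t\equiv0$ if $x_t<\tau$, and let $\omega_t(r)=\one\{r>x_t-\tau\}$ otherwise. Then $f\in\sF_\omega$, and every member of $\sF_\omega$ is constant on the instances to the left of $\tau$. If $x_s=\tau+2^{-j}$ and $x_t-\tau\in[2^{-j},2^{1-j}]$, then $\omega_{st}=0$. Such pairs connect all instances to the right of $\tau$, so every member is constant there as well. Again $V\le C\ln T$. \qed

\end{document}
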